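\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On-line routing with bottleneck and packet-loss metrics:\\
which networks can be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker repeatedly chooses a path in a directed acyclic graph with
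adversarial edge losses and observes only the edges it uses. We study this
game for two standard routing metrics that are not additive: the largest edge
loss on the path, and the probability that a packet is dropped. For every
graph whose edges can be covered by $w$ paths, we give an algorithm whose
per-round regret after $n$ rounds is of order $(\ln N/n)^{c}$, where $N$ is
the number of paths and $c=w^{-O(\log w)}$. For series-parallel graphs one can
take $c=1/(2w-1)$, and no bound polynomial in the size of the graph can have
$c>7/(w+1)$. These results lead to a classification of all minor-closed
classes of networks. Regret polynomial in the number of edges and polynomially
decreasing in $n$ is achievable if and only if the class excludes some chain
of bundles of parallel edges. The exponent $1/2$ of the additive problem is
achievable only for classes with polynomially many paths, and the next
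possible exponent is $1/3$. The results concern information, not computation:
the off-line problem is already NP-hard.
\end{abstract}

\noindent{\bf Index Terms:} On-line learning, bottleneck path problem,
multi-armed bandit problem, population recovery, excluded minors.

\section{Introduction}

In on-line routing, packets are sent one after another through a network whose
condition changes unpredictably. The sender hopes to do nearly as well as the
best fixed route, although it learns only about the routes it tries. Treating
each of the $N$ routes as an arm of a bandit problem gives a per-round regret
of order $\sqrt{N\ln N/n}$ after $n$ rounds (Auer \emph{et al.}\
\cite{ACFS}). Since $N$ is usually exponential in the size of the network, the
basic question is when the dependence on this size can be made polynomial.

For additive metrics, such as delay, the question is well understood. Awerbuch
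and Kleinberg \cite{AK} obtained a polynomial bound with rate $n^{-1/3}$ from
end-to-end feedback. Gy\"orgy, Linder, Lugosi, and Ottucs\'ak \cite{GLLO}
obtained the rate $n^{-1/2}$ when the losses of the traversed edges are
revealed. Their algorithm explores along a set of paths that covers all edges,
and they extended it to label efficient feedback and to time-varying paths.
Optimal or nearly optimal worst-case bounds are now known for both kinds of
feedback; see Audibert, Bubeck, and Lugosi \cite{ABL} and Maiti \emph{et al.}\
\cite{MFJRF}.

The applications behind this theory include packet loss and denial of service
attacks \cite{AHRK,GLLO}, and these are not additive. A packet is lost once,
however many links of its route are down. Likewise, the bandwidth of a route
is that of its worst link. A good route for such a metric is one whose links
tend to be bad \emph{at the same times}. The decision maker must therefore
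learn about the joint behavior of long sequences of edges, most of which it
never observes together.

For metrics of this kind, polynomial regret bounds are known when the edge
losses are stochastic and independent of each other (Kveton \emph{et al.}\
\cite{KWAS}, Chen \emph{et al.}\ \cite{CHLLLL}). Adversarial guarantees
typically allow a multiplicative gap to the best action \cite{AHRK,SG}. For
exact regret without independence, the closest results are negative.
Simchowitz, Jamieson, and Recht \cite{SJR} showed that, to maximize the best of
$k$ dependent arms, one may have to examine essentially all $k$-subsets, even
if each chosen arm is observed. Chen, Han, and Wang \cite{CHW} reached a
similar conclusion for non-polynomial functions of a sum under end-to-end
feedback.

In this paper we determine on which networks these two metrics can be learned.
The answer is governed by the size $w$ of the smallest covering set of paths,
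which we call the \emph{width}. In \cite{GLLO} this number is a factor in the
regret bound; here it controls the exponent of $n$. Our main result is that on
\emph{every} directed acyclic graph of width $w$, of any length, the per-round
regret can be made of order $(\ln N/n)^{c}$ with $c=w^{-O(\log w)}$, with high
probability and against a non-oblivious adversary. We also prove that
$c=O(1/w)$ is necessary. It follows that long chains of wide bundles of
parallel edges are the only obstruction to polynomial regret in minor-closed
classes.

The starting point is a connection with \emph{lossy population recovery}
(Dvir \emph{et al.}\ \cite{DRWY}), in which the probability of the all-zero
string is estimated from samples whose bits are erased independently. That
problem was solved with complex analysis by Moitra and Saks \cite{MS}, and
sharply by Polyanskiy, Suresh, and Wu \cite{PSW} and De, O'Donnell, and
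Servedio \cite{DOS}. On a chain of bundles, a uniformly random path reveals
the edges of any other path independently, and their estimators apply directly.
In a general graph the erasures cannot be made independent, because a single
turn may hide an arbitrarily long part of a route. Two new steps deal with
this. The first is a decomposition of graphs of small width, which describes
by short lists of independent coins which edges can lie on a common path. The
second is a bound in the complex plane for the resulting dependent erasures.

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:alg} gives
the algorithm and its analysis for general graphs. The exponent is sharpened
for series-parallel graphs in Section~\ref{sec:sp}. Label efficient feedback
and tracking are treated in Section~\ref{sec:ext}. Section~\ref{sec:lower}
contains the lower bounds and Section~\ref{sec:class} the classification.

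\section{The bottleneck and packet-loss path problems}
\label{sec:model}

Let $G=(V,E)$ be a finite directed acyclic graph, possibly with parallel edges,
with source $u$ and destination $v$. Let $\cP$ be the set of paths from $u$ to
$v$, viewed as sets of edges, and let $N=|\cP|\le 2^{|E|}$. Every edge is
assumed to belong to a member of $\cP$.

In round $t=1,\ldots,n$ the adversary fixes losses $\ell_{e,t}\in[0,1]$,
$e\in E$, which may depend on everything that happened in earlier rounds.
Without seeing them, the decision maker draws a path $\bI_t\in\cP$. It then
observes $\ell_{e,t}$ for $e\in\bI_t$. The loss of a path $\bi$ is either
\[
\ell_{\bi,t}=\max_{e\in\bi}\ell_{e,t}\quad\text{(bottleneck)}
\qquad\text{or}\qquad
\ell_{\bi,t}=1-\prod_{e\in\bi}(1-\ell_{e,t})\quad\text{(packet loss)}.
\]
Put $\wh L_n=\sum_{t=1}^n\ell_{\bI_t,t}$ and
$L_{\bi,n}=\sum_{t=1}^n\ell_{\bi,t}$. We write $R_n(G)$ for the minimax value
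of $\EXP[\wh L_n-\min_{\bi}L_{\bi,n}]$.

The two metrics have a common form. For a random vector of thresholds
$(\theta_e)_{e\in E}$, call $F_t=\{e:\ell_{e,t}>\theta_e\}$ the set of
\emph{failed} edges. Then
\begin{equation}
\label{eq:form}
\ell_{\bi,t}=\PROB_\theta[F_t\cap\bi\neq\emptyset].
\end{equation}
For the bottleneck metric all thresholds equal one uniform variable on $[0,1]$,
and for packet loss they are independent and uniform. Our upper bounds hold
for any metric of the form (\ref{eq:form}) with a known law of $\theta$. Our
lower bounds use losses in $\{0,1\}$, on which the two metrics agree.

Feedback from the individual edges is indispensable. Suppose that the edges of
a uniformly chosen path always have loss $0$ and all other edges have loss $1$.
A decision maker who sees only $\ell_{\bI_t,t}$ must search the paths one by
one, and its expected regret is at least $\min\{n,N-1\}/2$.

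For edges, write $e<e'$ if some path contains $e$ before $e'$. This is a
partial order, and a set of edges lies on a common path exactly when its
members are pairwise comparable. The \emph{width} of a set of edges is the
largest size of an antichain in it. By Dilworth's theorem \cite{Dil}, this
equals the smallest number of totally ordered sets that cover it. Thus the
width of $G$, defined as the width of $E$, is the smallest number of paths
covering all edges. For example, a layered network with $d$ vertices per layer
and all edges between consecutive layers has width at most $d^2$, however many
layers it has. The \emph{bundle chain} $C_{L,w}$ consists of $L$ stages in
series, each made of $w$ parallel edges. It has width $w$ and $w^L$ paths.

\section{A bandit algorithm for graphs of small width}
\label{sec:alg}

The algorithm occasionally sends a packet along a random path, and uses this
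single observation to estimate the loss of every path. The estimates are
allowed a small bias, and what matters is how fast their size grows as the
bias decreases.

For $M,\sigma\ge1$, an \emph{$(M,\sigma)$-probe} of $G$ consists of a random
seed $\xi$, a path $\bJ=\bJ(\xi)\in\cP$, and, for each $\eps\in(0,1]$ and
$\bi\in\cP$, a real function $Y_{\bi}=Y_{\bi}(\xi,F\cap\bJ)$ such that, for
every fixed $F\subseteq E$,
\begin{equation}
\label{eq:probe}
\bigl|\EXP Y_{\bi}-\IND{F\cap\bi=\emptyset}\bigr|\le\eps
\qquad\text{and}\qquad
|Y_{\bi}|\le M\eps^{1-\sigma}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}A BANDIT ALGORITHM FOR BOTTLENECK AND PACKET-LOSS ROUTING\end{center}
\textbf{Parameters:} a probe of $G$; $\eps,\gamma\in(0,1]$; $\eta>0$.\\
For each round $t=1,2,\ldots$
\begin{itemize}
\item[(a)] Let $p_{\bi,t}$ be proportional to
$\exp\bigl(\eta\sum_{s<t}g'_{\bi,s}\bigr)$, $\bi\in\cP$.
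\item[(b)] With probability $1-\gamma$, draw $\bI_t$ from $(p_{\bi,t})$ and set
$g'_{\bi,t}=0$ for all $\bi$.
\item[(c)] Otherwise, draw a fresh seed $\xi$ and fresh thresholds $\theta$,
and choose $\bI_t=\bJ(\xi)$. Compute $F_t\cap\bI_t$ from the observed losses,
and set
\[
g'_{\bi,t}=Y_{\bi}(\xi,F_t\cap\bI_t)/\gamma\qquad\text{for all }\bi\in\cP.
\]
\end{itemize}
\end{minipage}}
\end{center}

Throughout, $\delta\in(0,1)$ is a confidence parameter and
$\Lambda=\ln(4N/\delta)$.

\begin{theorem}
\label{th:main}
Let $G$ have width at most $w$, where $w\ge2$, and put
\[
\lambda=1+\log_2 w\cdot\ln(4w^3),\qquad \sigma=2e^{4\lambda}=w^{O(\log w)}.
\]
Then $G$ has a $(1,\sigma)$-probe. For every $n\ge\Lambda$, the algorithm with
this probe, tuned as in Lemma~\ref{le:online}, satisfies with probability at
least $1-\delta$
\[
\frac1n\Bigl(\wh L_n-\min_{\bi\in\cP}L_{\bi,n}\Bigr)
\le 8\left(\frac{\ln(4N/\delta)}{n}\right)^{1/(2\sigma+1)}.
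\]
\end{theorem}

The proof uses four lemmas. The first turns a probe into a regret bound. It is
a standard argument, in the manner of Cesa-Bianchi, Lugosi, and Stoltz
\cite{CLS}.

\begin{lemma}
\label{le:online}
Given an $(M,\sigma)$-probe, let $b=M\eps^{1-\sigma}$ and
$\eta=b^{-1}\sqrt{\gamma\Lambda/n}$. With probability at least $1-\delta$,
\[
\frac1n\Bigl(\wh L_n-\min_{\bi}L_{\bi,n}\Bigr)
\le\gamma+2\eps+5b\sqrt{\frac{\Lambda}{\gamma n}}.
\]
If $n\ge M^2\Lambda$ and $\gamma=\eps=(M^2\Lambda/n)^{1/(2\sigma+1)}$, the
right-hand side equals $8\eps$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\le\gamma n$, since otherwise the bound exceeds $1$. Then
$|\eta g'_{\bi,t}|\le1$. Let $\EXP_t$ denote expectation given the earlier
rounds and the losses of round $t$. Put $\bar g_{\bi,t}=\EXP_tg'_{\bi,t}$ and
$\bar g_t=\sum_{\bi}p_{\bi,t}\bar g_{\bi,t}$. By (\ref{eq:form}) and
(\ref{eq:probe}),
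\[
|\bar g_{\bi,t}-(1-\ell_{\bi,t})|\le\eps,\qquad
\eta^2\EXP_t(g'_{\bi,t})^2\le\eta^2b^2/\gamma=\Lambda/n.
\]
Let $\Phi_t=N^{-1}\sum_{\bi}\exp(\eta\sum_{s\le t}g'_{\bi,s})$. Since
$e^x\le1+x+x^2$ for $x\le1$,
\[
\EXP_t[\Phi_t/\Phi_{t-1}]\le e^{\eta\bar g_t+\Lambda/n},\qquad
\EXP_te^{-\eta g'_{\bi,t}}\le e^{-\eta\bar g_{\bi,t}+\Lambda/n}.
\]
Apply Markov's inequality to the corresponding $N+1$ supermartingales. With
probability at least $1-\delta/2$, for all $\bi$,
\[
\eta\sum_t\bar g_{\bi,t}-2\Lambda-\ln N
\le\eta\sum_tg'_{\bi,t}-\ln N\le\ln\Phi_n
\le\eta\sum_t\bar g_t+\Lambda+\ln\frac4\delta .
\]
Hence $\sum_t\sum_{\bj}p_{\bj,t}\ell_{\bj,t}-L_{\bi,n}\le2\eps n+4\Lambda/\eta$.
Also $\EXP_t\ell_{\bI_t,t}\le\gamma+\sum_{\bj}p_{\bj,t}\ell_{\bj,t}$. By the
Hoeffding--Azuma inequality,
$\wh L_n\le\sum_t\EXP_t\ell_{\bI_t,t}+\sqrt{n\Lambda/2}$ with probability at
least $1-\delta/4$. Adding these bounds proves the lemma.
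\end{proof}

The next lemma is the combinatorial core of the paper. It describes
incomparability of edges by lists whose sizes depend only on the width. The
halving in its proof is in the spirit of the heavy path decomposition of
trees \cite{ST}.

\begin{lemma}
\label{le:labels}
If $G$ has width at most $w$, one can assign to each edge $e$ two sets of
labels $D^+(e)$ and $D^-(e)$ with
\[
|D^+(e)|\le\log_2w,\qquad |D^-(e)|\le3w^3,
\]
such that edges $e,e'$ are incomparable if and only if $D^+(e)$ meets
$D^-(e')$ or $D^+(e')$ meets $D^-(e)$. (An edge is comparable with itself.)
\end{lemma}

\begin{proof}
Call $X\subseteq E$ \emph{convex} if $x<y<z$ and $x,z\in X$ imply $y\in X$. Let
$X$ be convex, of width $W\ge2$. We split it into \emph{blocks}
$B_1,B_2,\ldots$ by repeatedly removing a block from the remaining set $X'$,
starting with $X'=X$.
\begin{itemize}
\item[(i)] If $X'$ has only one minimal element $f$, remove $\{f\}$.
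\item[(ii)] Otherwise, for each minimal element $f$ of $X'$, consider the set
of $x\in X'$ for which $f$ is the only minimal element of $X'$ with $f\le x$.
Remove one of these sets that has the smallest width.
\end{itemize}
Members of different sets in (ii) are incomparable, so every block has width at
most $W/2$. Each block has a least element and is closed downwards in $X'$.
Therefore $X'$ stays closed upwards in $X$, the blocks are convex, and no edge
lies below an edge of an earlier block. A step of kind (ii) creates no new
minimal elements, because each remaining edge lies at or above one of the other
minimal elements.

\smallskip\noindent
\emph{Claim 1. For $e\in B_j$, at most $W$ of the blocks $B_i$, $i<j$, contain
an edge that is not below $e$.}

In each such block choose $x_i$ minimal among its edges that are not below $e$.
We show that $x_i$ is minimal in $\{x\in X:x\not<e\}$. The $x_i$ then form an
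antichain, which proves the claim. If $x_i$ is minimal in $X$, there is nothing
to show. Otherwise it suffices to find an edge $y<e$ whose head is the tail of
$x_i$, since then every edge below $x_i$ is below $e$.

If $x_i$ is not the least element of $B_i$, let $y$ be the edge preceding $x_i$
on a path from that least element. Then $y\in B_i$ by convexity, and $y<e$ by
the choice of $x_i$. If $x_i$ is the least element of $B_i$ but is not minimal
in $X$, then it became minimal when some edge $y$ was removed in a step of kind
(i). This $y$ is below all edges remaining at that time, including $x_i$ and
$e$. An edge strictly between $y$ and $x_i$ would also have remained,
contradicting the minimality of $x_i$. So the head of $y$ is the tail of $x_i$.

\smallskip
Define the \emph{type} of an edge $x$ in a block $B$ to be
$\{e\in X\setminus B:x<e\}$.

\smallskip\noindent
\emph{Claim 2. At most $2W^2$ types occur in a block $B$.}

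Let $U$ be the set of vertices that are the head of an edge of $B$ and the tail
of an edge of $X\setminus B$. A path from $x\in B$ to $e\in X\setminus B$ stays
in $X$, so it passes through $U$. Hence the type of $x$ is determined by the
subset of $U$ reachable from the head of $x$.

At most $W$ vertices of $U$ are heads of maximal elements of $B$. By convexity,
every other $z\in U$ is the tail of an edge of $B$. For each such $z$ pick
$y_z\in X\setminus B$ with tail $z$. If $y_z<y_{z'}$, then $y_z$ lies between an
edge of $B$ entering $z$ and an edge of $B$ leaving $z'$, contrary to convexity.
So the $y_z$ form an antichain, and $|U|\le2W$. Along a totally ordered set of
edges the reachable subsets of $U$ are nested, so they take at most $2W+1$
values. Since $B$ is covered by at most $W/2$ totally ordered sets, the claim
follows.

\smallskip
Apply the splitting to $E$, and recursively to every block, stopping at sets of
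width $1$. An edge belongs to at most $\log_2w$ sets that are split, and their
widths are at most $w,w/2,w/4,\ldots$ A \emph{label} is a pair $(X,T)$, where
$X$ is a set that is split and $T$ is the nonempty set of all edges of one type
in one block of $X$. Put $(X,T)\in D^+(e)$ if $e\in T$. Put $(X,T)\in D^-(e)$ if
$e$ lies in a later block of $X$ than $T$ and the edges of $T$ are not below
$e$. The last condition holds for all edges of $T$ or for none. By the two
claims, $|D^-(e)|\le\sum_{k\ge0}2(w/2^k)^3\le3w^3$.

If $(X,T)\in D^+(e')\cap D^-(e)$, then $e'$ is in an earlier block than $e$ and
is not below $e$, so the two are incomparable. Conversely, two incomparable
edges are placed in different blocks of some $X$. If $e'$ is in the earlier
block, its label in $X$ belongs to $D^-(e)$.
\end{proof}

The labels will serve as independent coins, and an edge will be observed when
all of its coins fall the right way. The following lemma controls such a
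process when the probabilities are made complex. Suppose that labels $d$ have
weights $\nu_d\ge0$, and write $\nu(\Gamma)=\sum_{d\in\Gamma}\nu_d$. For a
finite family $(\Gamma_e)_{e\in F}$ of finite sets of labels, define the entire
function
\[
Z_F(s)=\sum_{S\subseteq F}(-1)^{|S|}
\exp\Bigl(-s\,\nu\Bigl(\bigcup_{e\in S}\Gamma_e\Bigr)\Bigr).
\]
Note that $Z_F(0)=\IND{F=\emptyset}$. For real $x\ge0$, declare each label $d$
\emph{good} with probability $e^{-x\nu_d}$, independently, and let $F^x$ be the
set of those $e\in F$ for which all labels in $\Gamma_e$ are good.

\begin{lemma}
\label{le:complex}
Assume $\nu(\Gamma_e)\le\lambda$ for all $e\in F$. For real $x\ge0$ and complex
$z$ with $|z|\le(\ln2)/\lambda$,
\[
Z_F(x+z)=\EXP Z_{F^x}(z)\qquad\text{and}\qquad|Z_{F^x}(z)|\le1.
\]
\end{lemma}

\begin{proof}
The identity holds because
$\PROB[S\subseteq F^x]=\exp(-x\nu(\bigcup_{e\in S}\Gamma_e))$. For the
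inequality we show, by induction on $|F|$, that $|Z_F(z)|\le1$ for every family
satisfying the assumption. The argument inspects one set at a time, as in the
decision trees of the switching lemma \cite{Has}.

The empty family has $Z_F=1$. Otherwise fix a member $\{d_1,\ldots,d_k\}$ of the
family and let $a_j=\nu_{d_1}+\cdots+\nu_{d_j}$, $a_0=0$. For real $s\ge0$,
inclusion-exclusion gives $Z_F(s)=\PROB[F^s=\emptyset]$. This event requires
one of $d_1,\ldots,d_k$ to be bad. Conditioning on the first bad one,
\begin{equation}
\label{eq:first}
Z_F(s)=\sum_{j=1}^k\bigl(e^{-sa_{j-1}}-e^{-sa_j}\bigr)Z^{(j)}(s).
\end{equation}
Here $Z^{(j)}$ belongs to the family obtained by discarding the sets that
contain $d_j$ and deleting $d_1,\ldots,d_{j-1}$ from the others. This family has
fewer members and still satisfies the assumption. Both sides of
(\ref{eq:first}) are entire, so the identity holds for complex $s$. By the
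induction hypothesis,
\[
|Z_F(z)|\le\sum_{j=1}^k\bigl|e^{-za_{j-1}}-e^{-za_j}\bigr|
\le\int_0^\lambda|z|e^{|z|a}\,da=e^{|z|\lambda}-1\le1.\qedhere
\]
\end{proof}

The last lemma carries estimates from one part of the complex plane to another.
It is a constructive form of the three-lines argument used in \cite{PSW}.

\begin{lemma}
\label{le:extra}
Let $\Omega$ be a closed rectangle or closed vertical strip, let $\Sigma$ be one
of its sides, and let $s_0\in\Omega$. Let $f$ and $g$ be holomorphic near
$\Omega$, with $|f|\le1$ and $\Re g\le\sigma$ on $\Omega$. Assume that $f(s_0)$
is real, $g(s_0)=1$, and $\Re g=0$ on $\partial\Omega\setminus\Sigma$. Let $y$
be a random continuous function on $\Sigma$ with $|y|\le1$ and
$\EXP y(s)=f(s)$. If $\mu$ is the harmonic measure of $\Omega$ at $s_0$, then,
for $\eps\in(0,1]$,
\[
Y=\Re\int_\Sigma y(s)\,\eps^{1-g(s)}\,d\mu(s)
\]
satisfies $|Y|\le\eps^{1-\sigma}$ and $|\EXP Y-f(s_0)|\le\eps$.
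\end{lemma}

\begin{proof}
The measure $\mu$ is a probability measure on $\partial\Omega$ (a point mass if
$s_0\in\partial\Omega$), which gives the first bound. The function
$f\eps^{1-g}$ is bounded and holomorphic, so its $\mu$-integral equals its value
$f(s_0)$ at $s_0$. On $\partial\Omega\setminus\Sigma$ its modulus is at most
$\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the labels of Lemma~\ref{le:labels}. The seed $\xi$ switches each label on
independently with probability $q=1/(3w^3+1)$. Call an edge $e$ \emph{selected}
if all labels of $D^+(e)$ are on and all labels of $D^-(e)$ are off. Two
incomparable edges cannot both be selected. Hence some path contains all
selected edges; let $\bJ(\xi)$ be such a path.

Fix $\bi\in\cP$. Its edges are pairwise comparable, so the sets
$\bigcup_{e\in\bi}D^+(e)$ and $\bigcup_{e\in\bi}D^-(e)$ are disjoint. Call a
label of the first set good if it is on, and give it weight $\ln(1/q)$. Call a
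label of the second set good if it is off, and give it weight
$\ln(1/(1-q))\le1/(3w^3)$. For $e\in\bi$, the set
$\Gamma_e=D^+(e)\cup D^-(e)$ then has $\nu(\Gamma_e)\le\lambda$.

Given $F\subseteq E$, let $O$ be the set of selected edges in $F\cap\bi$. It is
determined by $\xi$ and $F\cap\bJ$, and it has the law of $(F\cap\bi)^x$ with
$x=1$. Put $\rho=2/(5\lambda)$ and apply Lemma~\ref{le:extra} with
\[
\Omega=\{-\rho\le\Re s\le1,\ |\Im s|\le\rho\},\qquad
\Sigma=\Omega\cap\{\Re s=1\},\qquad s_0=0,
\]
\[
f(s)=Z_{F\cap\bi}(s),\qquad y(s)=Z_O(s-1),\qquad
g(s)=\frac{\sinh\bigl(\pi(s+\rho)/(2\rho)\bigr)}{\sinh(\pi/2)}.
\]
Every point of $\Omega$ is within $\sqrt2\rho<(\ln2)/\lambda$ of $[0,\infty)$.
Lemma~\ref{le:complex} therefore gives $|f|\le1$ on $\Omega$, as well as
$|y|\le1$ and $\EXP y=f$ on $\Sigma$. Clearly $g(0)=1$. Since
$\Re\sinh z=\sinh(\Re z)\cos(\Im z)$, the real part of $g$ vanishes on the
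other three sides of $\Omega$, and
\[
\Re g\le\frac{e^{\pi/(2\rho)}}{1-e^{-\pi}}\le2e^{4\lambda}=\sigma
\quad\text{on }\Omega.
\]
As $f(0)=\IND{F\cap\bi=\emptyset}$, the resulting $Y_{\bi}$ satisfies
(\ref{eq:probe}) with $M=1$. Lemma~\ref{le:online} completes the proof.
\end{proof}

\section{A sharper exponent for series-parallel graphs}
\label{sec:sp}

A graph is \emph{series-parallel} if it is built from single edges by series
and parallel compositions, which may be nested to any depth. For these graphs
we recover the trade-off between bias and size that \cite{PSW} obtained for
independent erasures.

\begin{theorem}
\label{th:sp}
A series-parallel graph of width at most $w$, where $w\ge2$, has a
$(1,w-1)$-probe. Consequently, for $n\ge\Lambda$, the per-round regret is at
most $8(\Lambda/n)^{1/(2w-1)}$ with probability at least $1-\delta$.
\end{theorem}

The following lemma takes the place of Lemma~\ref{le:complex}. A \emph{kernel}
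is a complex array $K(a,b)$, $0\le a\le b\le k$, with $K(b,b)=1$. For
$S=\{b_1<\cdots<b_r\}\subseteq\{1,\ldots,k\}$ let
$K(S)=\prod_{j=1}^rK(b_{j-1},b_j)$, where $b_0=0$. For
$O\subseteq\{1,\ldots,k\}$ let $Z(K,O)=\sum_{S\subseteq O}(-1)^{|S|}K(S)$.

\begin{lemma}
\label{le:kernel}
If $\sum_{a<b}|K(a+1,b)-K(a,b)|\le1$ for every $b$, then $|Z(K,O)|\le1$ for
every $O$.
\end{lemma}

\begin{proof}
Let $O=\{o_1<o_2<\cdots\}$ and $o_0=0$. Put $z_r=Z(K,\{o_1,\ldots,o_r\})$, so
that $z_0=1$, and put $z_{-1}=0$. The difference $z_r-z_{r-1}$ collects the
sets $S$ with largest element $o_r$. Grouping them by the preceding element
gives $\sum_{j=0}^r(z_j-z_{j-1})K(o_j,o_r)=0$ for $r\ge1$. Summation by parts
yields
\[
z_r=\sum_{j=0}^{r-1}z_j\bigl(K(o_{j+1},o_r)-K(o_j,o_r)\bigr),
\]
and $|z_r|\le1$ follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
Fix at most $w$ covering paths. At each parallel composition, independently
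choose a branch with probability proportional to the number of covering paths
through it. These choices define a path $\bJ$ with $\PROB[e\in\bJ]\ge1/w$ for
all $e$.

Fix $\bi$ and number its edges $1,\ldots,k$. Let $Q(a,b)$ be the probability
that the branch of edge $b$ is chosen at all parallel compositions that contain
edge $b$ but not edge $a$; for $a=0$, take all that contain edge $b$. The edges
of $\bi$ in any composition are consecutive. Hence
$\PROB[S\subseteq\bJ]=Q(S)$, and $Q(a,b)$ is nondecreasing in $a$, from
$Q(0,b)\ge1/w$ to $Q(b,b)=1$. For $\Re s\ge0$ put
\[
\zeta=\frac{w}{w-1}\cdot\frac{s-1}{s+1},\qquad K_s=1-\zeta(1-Q),
\]
with operations on kernels taken entrywise. Define
\[
f(s)=Z(K_s,F\cap\bi),\qquad y(s)=Z(K_s/Q,F\cap\bi\cap\bJ).
\]
Then $\EXP y(s)=f(s)$ and $f(1)=\IND{F\cap\bi=\emptyset}$. For the kernel $K_s$,
the sum in Lemma~\ref{le:kernel} is at most $|\zeta|(1-1/w)\le1$. For the kernel
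$K_s/Q=\zeta+(1-\zeta)/Q$ it is at most
\[
|1-\zeta|(w-1)=\frac{|2w-1-s|}{|s+1|},
\]
which equals $1$ when $\Re s=w-1$. Apply Lemma~\ref{le:extra} on the strip
$0\le\Re s\le w-1$, with $\Sigma$ its right side, $s_0=1$, and $g(s)=s$. Then
apply Lemma~\ref{le:online}.
\end{proof}

\section{Label efficient feedback and tracking}
\label{sec:ext}

The two extensions studied in \cite{GLLO} carry over to every graph with an
$(M,\sigma)$-probe.

The algorithm reads its feedback only in step (c). With $\gamma=m/n$ it
therefore makes $m$ queries in expectation. For $M^2\Lambda\le m\le n$, taking
$\eps=(M^2\Lambda/m)^{1/(2\sigma)}$ in Lemma~\ref{le:online} bounds the
per-round regret by $m/n+7(M^2\Lambda/m)^{1/(2\sigma)}$.

To compete with time-varying paths having at most $k$ switches, keep one weight
for each such sequence, and give it in round $t$ the estimate of the path it
uses in that round. There are at most $N^{k+1}n^k$ sequences, and the proof of
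Lemma~\ref{le:online} is unchanged. Thus Theorems~\ref{th:main} and~\ref{th:sp}
hold for the tracking regret with $\Lambda=(k+1)\ln N+k\ln n+\ln(4/\delta)$.

\section{Lower bounds}
\label{sec:lower}

For a class $\cG$ of graphs, let $c(\cG)$ be the supremum of those $c\in[0,1]$
for which there is a constant $C$ with
\[
R_n(G)\le C|E|^Cn^{1-c}\qquad\text{for all }G\in\cG\text{ and }n\ge1.
\]
The next theorem shows that the exponent must decrease with the width, even if
exploration is adaptive and the losses are i.i.d.\ over time.

\begin{theorem}
\label{th:lower}
If $w\ge2$ and $\cG$ contains $C_{L,w}$ for all $L$, then $c(\cG)\le7/(w+1)$.
For $w=2$, moreover, $c(\cG)\le1/3$.
\end{theorem}

Lower bounds for population recovery do not imply this, since the decision
maker can observe any one path in full. The good path has to be hidden. We do
this in a graph of constant size and then take many copies in series. The way
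the copies are combined generalizes the planted parity construction of
\cite{SJR}.

A \emph{gadget} consists of a graph $H$, a set $\cA$ of $A\ge2$ of its paths,
called \emph{candidates}, and a jointly distributed random edge set $F$ and
random variables $h_a\in[-1,1]$, $a\in\cA$. We require that $\EXP h_a=0$, that
$\PROB[F\cap a=\emptyset]$ does not depend on $a$, and that for some $\Delta>0$
\[
\EXP\bigl[h_a\IND{F\cap a'=\emptyset}\bigr]=\Delta\IND{a=a'},\qquad a,a'\in\cA.
\]
For a path $\bi$ of $H$ put
\[
\chi(\bi)=\frac1A\sum_{a\in\cA}\EXP\bigl[\EXP[h_a\mid F\cap\bi]^2\bigr].
\]

\begin{lemma}
\label{le:series}
Suppose $\chi(\bi)\le\chi_1$ for all paths and $\chi(a)\le\chi_2$ for all
candidates. Let $H^L$ consist of $L$ copies of $H$ in series. If
$0<\beta\le1/2$ and $n\beta^2\chi_2^L\le1/16$, then
\[
R_n(H^L)\ge\frac1{4LA}
\min\left\{\frac1{16\beta^2\chi_1^L},\ \frac{n\beta\Delta^L}4\right\}.
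\]
\end{lemma}

\begin{proof}
Let $\alpha=1/(4LA)$. Failed edges get loss $1$ and the others loss $0$. Under
the law $\PROB_0$ the rounds are independent and of two kinds. With probability
$1-\alpha$, a copy and a candidate are chosen uniformly, and exactly those edges
of this copy that are outside this candidate fail. With probability $\alpha$,
each copy $l$ independently draws its variables $(F^{(l)},h^{(l)})$, and the
edges of the sets $F^{(l)}$ fail. For $\bj=(a_1,\ldots,a_L)\in\cA^L$, the law
$\PROB_{\bj}$ differs only in rounds of the second kind, where the joint law of
the copies is multiplied by the density $1+\beta\prod_lh^{(l)}_{a_l}$.

In rounds of the first kind, a path in $\cA^L$ avoids failure with probability
$1/A$, and any other path with probability at most $(L-1)/(LA)$. Under each of
the laws, a path outside $\cA^L$ is therefore worse than every path in $\cA^L$
by at least $(1-\alpha)/(LA)-\alpha\ge\alpha$ per round. Under $\PROB_{\bj}$,
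the other members of $\cA^L$ are worse than $\bj$ by
$\alpha\beta\Delta^L\le\alpha$ per round.

Let $T$ be the expected number of rounds with $\bI_t\notin\cA^L$ under
$\PROB_0$. If $T\ge1/(16\beta^2\chi_1^L)$, the regret under $\PROB_0$ proves the
lemma. So assume the opposite. When $\bi=(\bi_1,\ldots,\bi_L)$ is played in a
round of the second kind, the likelihood ratio of the observation is
\[
1+\beta\prod_l\EXP\bigl[h^{(l)}_{a_l}\mid F^{(l)}\cap\bi_l\bigr].
\]
We have $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, and hiding the kind of the round
cannot increase relative entropy. So the relative entropy of one observation,
averaged over $\bj$, is at most $\beta^2\prod_l\chi(\bi_l)$. By the chain rule,
the average of $D(\PROB_0\|\PROB_{\bj})$ for the whole observed history is at
most $\beta^2(T\chi_1^L+n\chi_2^L)\le1/8$. By Pinsker's inequality, the expected
fraction of rounds with $\bI_t=\bj$ under $\PROB_{\bj}$ has average at most
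$A^{-L}+1/4\le3/4$. For some $\bj$ the regret is thus at least
$\alpha\beta\Delta^Ln/4$.
\end{proof}

\begin{lemma}
\label{le:gadget}
Let $w\ge2$, $\tau=2/(w-1)$, and $r>0$. There is a gadget, whose graph is a
bundle chain of width $w$, with
\[
\Delta=\frac{\tau}{2(1+\tau)}\bigl(e^{-r/(1+\tau)}-e^{-r/\tau}\bigr)
\qquad\text{and}\qquad
\chi(\bi)\le4e^{-2r/(7\tau)}\quad\text{for all paths }\bi.
\]
\end{lemma}

\begin{proof}
Put $k=w-1$. The integers $m$ and $A$ will be chosen large, in this order. As in
the long code \cite{BGS}, the stages are indexed by functions: there is a stage
$(j,\phi)$ for each $j\in\{1,\ldots,m\}$ and each
$\phi:\{1,\ldots,A\}\to\{0,\ldots,k\}$. Its edges are numbered $0,\ldots,k$, and
candidate $a$ uses edge $\phi(a)$.

\smallskip\noindent\emph{The failures.}
Let $X_1,\ldots,X_A$ be independent exponential variables of rate $\tau$. Given
these, let $U_{a,j}$ be independent Poisson variables with means $X_a/m$. Let
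$p=\PROB[U_{a,j}>0]=1/(1+\tau m)$, where $m$ is so large that $kp\le1$. For each
$j$ draw $c_j$ uniformly from $\{1,\ldots,k\}$. Set $\phi_j(a)=c_j$ if
$U_{a,j}>0$. Otherwise let $\phi_j(a)$ take each of the other $k-1$ nonzero
values with probability $p/(1-p)$, and the value $0$ with the remaining
probability. All these draws are independent. The set $F$ consists of edge $c_j$
of stage $(j,\phi_j)$, for $j=1,\ldots,m$.

Candidate $a$ avoids $F$ exactly when $U_{a,j}=0$ for all $j$, which has
conditional probability $e^{-X_a}$. Let
$J(x)=\sum_{l\ge0}(-rx)^l/(l!)^2$. This is the Bessel function
$J_0(2\sqrt{rx})$, so $|J|\le1$ on $[0,\infty)$. Termwise integration gives
\begin{equation}
\label{eq:laplace}
\EXP\bigl[J(X_a)e^{-sX_a}\bigr]=\frac{\tau}{\tau+s}\,e^{-r/(\tau+s)},\qquad s\ge0.
\end{equation}
Put $h_a=(J(X_a)-\EXP J(X_a))/2$. The variables $(X_a,U_{a,1},\ldots,U_{a,m})$
are independent over $a$, so (\ref{eq:laplace}) shows that we have a gadget with
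the stated $\Delta$.

\smallskip\noindent\emph{Every path meets few failures.}
Fix $\bi$, and let $S$ be the set of those $j$ whose failed edge lies on $\bi$.
For each $j$, given $c_j$, the values $\phi_j(a)$ are independent and take every
nonzero value with probability $p$. Thus $\phi_j$ is independent of $c_j$, and
$\PROB[j\in S]\le1/k$.

The squared maximal correlation of $X_a$ and $\IND{U_{a,j}>0}$ is
\[
\kappa^2=\frac{\Var(e^{-X_a/m})}{p(1-p)}=O(1/m).
\]
Witsenhausen's theorem \cite{Wit} states that two vectors formed from i.i.d.\
pairs have the same maximal correlation as a single pair. The event $\{j\in S\}$
is determined by $(\IND{U_{a,j}>0})_a$ and independent randomness, so
$\Var(\PROB[j\in S\mid X_1,\ldots,X_A])\le\kappa^2$. Given the $X_a$, these
events are independent. Hence $\Var|S|\le m+m^2\kappa^2=O(m)$. Since
$\EXP|S|\le\tau m/2$, Chebyshev's inequality gives
\begin{equation}
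\label{eq:few}
\PROB[|S|>\tau m]=O(1/m),
\end{equation}
uniformly in $A$ and $\bi$.

\smallskip\noindent\emph{A fixed small set of failures reveals little.}
For a fixed $T\subseteq\{1,\ldots,m\}$, let $\cH_T$ be generated by
$(c_j,\phi_j)_{j\in T}$, and let $h_{a,T}=\EXP[h_a\mid\cH_T]$. This is a
function of $(\IND{U_{a,j}>0})_{j\in T}$, so the $h_{a,T}$ are i.i.d.\ over $a$.
If $|T|\le\tau m$, the variables $(U_{a,j})_{j\in T}$ can be generated by
randomly splitting one variable $U$ that is Poisson with conditional mean
$\tau X_a$. Therefore
\[
\EXP h_{a,T}^2\le\frac14\Var\bigl(\EXP[J(X_a)\mid U]\bigr)
\le\frac14\sum_{l\ge0}\bigl|\EXP[J(X_a)\IND{U=l}]\bigr|.
\]
By (\ref{eq:laplace}) with $s=\tau(1-z)$, the expectations in the last sum are
the Taylor coefficients of $(2-z)^{-1}\exp(-r/(\tau(2-z)))$. On $|z|=3/2$ we have
$|2-z|^{-1}\le2$ and $\Re\frac1{2-z}\ge2/7$. Cauchy's estimate now gives
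\begin{equation}
\label{eq:little}
\EXP h_{a,T}^2\le\tfrac32e^{-2r/(7\tau)}\qquad\text{if }|T|\le\tau m.
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Observing $F\cap\bi$ is the same as observing $S$ and $(c_j,\phi_j)_{j\in S}$.
On the event $\{S=T\}$, therefore,
\[
\EXP[h_a\mid F\cap\bi]=h_{a,T}+d_{a,T},\qquad
d_{a,T}=\frac{\EXP[(h_a-h_{a,T})\IND{S=T}\mid\cH_T]}{\PROB[S=T\mid\cH_T]}.
\]
Given $\cH_T$, the variables $h_a-h_{a,T}$ are independent and centered, with
variances at most $1$. By Bessel's inequality,
$\sum_ad_{a,T}^2\le1/\PROB[S=T\mid\cH_T]$, and so
$\EXP[\IND{S=T}\sum_ad_{a,T}^2]\le1$. Moreover, $A^{-1}\sum_ah_{a,T}^2$ has
standard deviation at most $A^{-1/2}$. Summing over the $2^m$ sets $T$ and using
(\ref{eq:few}) and (\ref{eq:little}), we get
\[
\chi(\bi)\le3e^{-2r/(7\tau)}+O(1/m)+2^{m+2}A^{-1/2}.
\]
Choosing first $m$ and then $A$ large proves the lemma.
\end{proof}

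\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the gadget of Lemma~\ref{le:gadget}, with $r$ so large that
$\chi_1=\chi_2=4e^{-2r/(7\tau)}<1$. With $\beta=1/4$ and
$n=\lfloor\chi_1^{-L}\rfloor$, Lemma~\ref{le:series} gives
$R_n(H^L)\ge n\Delta^L/(64LA)$. The graph $H^L$ is a bundle chain of width $w$
with $O(L)$ edges. Letting $L\to\infty$ shows that
$c(\cG)\le\ln\Delta/\ln\chi_1$. As $r\to\infty$, this ratio tends to
$7\tau/(2(1+\tau))=7/(w+1)$.

For the second statement let $H=C_{A,2}$. Candidate $a$ uses the upper edge in
stage $a$ and the lower edge in every other stage. The upper edges fail
independently with probability $1/2$, and the lower edges never fail. Let
$h_a=-1$ if the upper edge of stage $a$ fails, and $h_a=1$ otherwise. This is a
gadget with $\Delta=1/2$, $\chi_1=1$, and $\chi_2=1/A$. With $\beta=A^{-L}/4$ and
$n=A^{3L}$, Lemma~\ref{le:series} gives $R_n(H^L)\ge n^{2/3}2^{-L}/(64LA)$.
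Hence $c(\cG)\le1/3+\ln2/(3\ln A)$ for every $A$.
\end{proof}

\section{A classification of minor-closed classes}
\label{sec:class}

Bounded width is not necessary for polynomial regret, as a single bundle shows.
We now identify the exact condition. A \emph{minor} of a graph is obtained by
repeating two operations, which are the butterfly minor operations of
\cite{JRST} adapted to two terminals:
\begin{itemize}
\item keep only the edges of a nonempty set of paths from $u$ to $v$;
\item contract an edge that is the only one entering its head or the only one
leaving its tail, provided that $u$ and $v$ remain distinct.
\end{itemize}
For a class $\cG$ closed under minors, let $w(\cG)$ be the smallest $w\ge1$ such
that $C_{L,w+1}\notin\cG$ for some $L$. Put $w(\cG)=\infty$ if $\cG$ contains
all bundle chains.

\begin{theorem}
\label{th:class}
Let $\cG$ be a minor-closed class containing a graph with at least two paths.
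For both metrics, $c(\cG)>0$ if and only if $\cG$ excludes some bundle chain.
More precisely, let $w=w(\cG)$.
\begin{itemize}
\item[(a)] If $w=1$, the number of paths is polynomial in $|E|$ on $\cG$, and
$c(\cG)=1/2$.
\item[(b)] If $w=2$, then $c(\cG)=1/3$.
\item[(c)] If $3\le w<\infty$, then
$w^{-O(\log w)}\le c(\cG)\le\min\{1/3,\,7/(w+1)\}$. If all graphs in $\cG$ are
series-parallel, the lower bound improves to $1/(2w-1)$.
\item[(d)] If $w=\infty$, then $c(\cG)=0$.
\end{itemize}
\end{theorem}

\begin{lemma}
\label{le:minor}
If $C_{L,w+1}$ is not a minor of $G$, then $G$ has at most $(|E|+1)^{L-1}$
subgraphs, each a union of members of $\cP$ and each of width at most $w$, such
that every member of $\cP$ lies in one of them.
\end{lemma}

\begin{proof}
Let $G[a,b]$ be the union of all paths from vertex $a$ to vertex $b$. If its
width exceeds $w$, it has $C_{1,w+1}$ as a minor. Indeed, take an antichain of
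$w+1$ edges, a tree directed from $a$ to their tails, and a tree directed from
their heads to $b$. The trees have no common vertex, since no head can reach a
tail. Keep only these edges and contract both trees.

Given $\bi\in\cP$, let $a_0=u$. If $G[a_l,v]$ has width at most $w$, stop.
Otherwise let $f_{l+1}=(b_l,a_{l+1})$ be the first edge of $\bi$ after $a_l$ for
which $G[a_l,a_{l+1}]$ has width greater than $w$, and continue. By acyclicity
the graphs $G[a_l,a_{l+1}]$ are in series. Thus, if $a_L$ were reached, $G$
would have $C_{L,w+1}$ as a minor. So the procedure stops at some $l<L$, and
$\bi$ lies in the series composition of
\[
G[a_0,b_0],\ f_1,\ G[a_1,b_1],\ \ldots,\ f_l,\ G[a_l,v].
\]
This graph has width at most $w$ and is determined by $(f_1,\ldots,f_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
For every finite $w'$ with $2\le w'\le w$, the class contains $C_{L,w'}$ for all
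$L$. Theorem~\ref{th:lower} therefore gives (d) and the upper bounds on $c(\cG)$
in (b) and (c).

Let $w$ be finite, and fix $L$ with $C_{L,w+1}\notin\cG$. For $G\in\cG$, take
the $M\le(|E|+1)^{L-1}$ subgraphs given by Lemma~\ref{le:minor}. If $w=1$, each
is a single path, so $N\le M$. The class also contains $C_{1,2}$, which is a
two-armed bandit. The upper and lower bounds of \cite{ACFS} now give (a).

If $w\ge2$, each subgraph has a $(1,\sigma)$-probe, with $\sigma$ as in
Theorem~\ref{th:main}. Assign each $\bi\in\cP$ to one subgraph containing it.
Choose a subgraph uniformly at random and use its probe. Multiply $Y_{\bi}$ by
$M$ if the subgraph assigned to $\bi$ was chosen, and set $Y_{\bi}=0$ otherwise.
This is an $(M,\sigma)$-probe of $G$. By Lemma~\ref{le:online} with
$\delta=1/(n+1)$, we get $c(\cG)\ge1/(2\sigma+1)$.

If $G$ is series-parallel, so are the subgraphs, and Theorem~\ref{th:sp} allows
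$\sigma=w-1$. Finally, every graph of width at most $2$ is series-parallel,
because two covering paths visit their common vertices in the same order. Thus
$\sigma=1$ is allowed when $w=2$, which completes (b).
\end{proof}

\section{Conclusions}

With feedback from the traversed edges, bottleneck and packet-loss routing can
be learned against an arbitrary adversary on every network of bounded width,
and the number of paths enters only through its logarithm. Among minor-closed
classes, polynomial regret is possible exactly when some bundle chain is
excluded. In contrast to the additive problem, the topology determines the
exponent of $n$ in the best bound that is polynomial in the number of edges.

Our algorithm keeps a weight for each path, and an efficient version should not
be expected. On $C_{L,2}$, identify the edges with literals and the paths with
truth assignments. Let the literals of a random clause of a given formula fail
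in each round. The best path then solves the minimum satisfiability problem,
which is NP-hard \cite{KKM}. A polynomial-time algorithm with the regret of
Theorem~\ref{th:main} would play such a path within polynomially many rounds
with constant probability.

We have not determined the exact exponent for $w\ge3$. It is of order $1/w$ for
series-parallel graphs, but for general graphs our bounds leave a gap between
$w^{-O(\log w)}$ and $O(1/w)$. It would be interesting to know whether the
exponent is always at least inverse polynomial in the width.

\begin{thebibliography}{99}

\bibitem{ABL}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

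\bibitem{AHRK}
B.~Awerbuch, D.~Holmer, H.~Rubens, and R.~Kleinberg.
Provably competitive adaptive routing.
In \emph{Proc.\ IEEE INFOCOM}, pages 631--641, 2005.

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg.
Adaptive routing with end-to-end feedback: distributed learning and geometric
approaches. In \emph{Proc.\ STOC}, pages 45--53, 2004.

\bibitem{BGS}
M.~Bellare, O.~Goldreich, and M.~Sudan.
Free bits, PCPs, and nonapproximability: towards tight results.
\emph{SIAM Journal on Computing}, 27(3):804--915, 1998.

\bibitem{CLS}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51:2152--2162, 2005.

\bibitem{CHLLLL}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu, and P.~Lu.
Combinatorial multi-armed bandit with general reward functions.
In \emph{Proc.\ NIPS}, 2016.

\bibitem{CHW}
X.~Chen, Y.~Han, and Y.~Wang.
Adversarial combinatorial bandits with general non-linear reward functions.
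In \emph{Proc.\ ICML}, 2021. arXiv:2101.01301.

\bibitem{DOS}
A.~De, R.~O'Donnell, and R.~Servedio.
Sharp bounds for population recovery.
\emph{Theory of Computing}, 16, 2020.

\bibitem{Dil}
R.~P. Dilworth.
A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics}, 51:161--166, 1950.

\bibitem{DRWY}
Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff.
Restriction access. In \emph{Proc.\ ITCS}, 2012.

\bibitem{GLLO}
A.~Gy\"orgy, T.~Linder, G.~Lugosi, and Gy.~Ottucs\'ak.
The on-line shortest path problem under partial monitoring.
\emph{Journal of Machine Learning Research}, 8:2369--2403, 2007.

\bibitem{Has}
J.~H{\aa}stad.
Almost optimal lower bounds for small depth circuits.
In \emph{Proc.\ STOC}, pages 6--20, 1986.

\bibitem{JRST}
T.~Johnson, N.~Robertson, P.~D. Seymour, and R.~Thomas.
Directed tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 82:138--154, 2001.

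\bibitem{KKM}
R.~Kohli, R.~Krishnamurti, and P.~Mirchandani.
The minimum satisfiability problem.
\emph{SIAM Journal on Discrete Mathematics}, 7(2):275--283, 1994.

\bibitem{KWAS}
B.~Kveton, Z.~Wen, A.~Ashkan, and Cs.~Szepesv\'ari.
Combinatorial cascading bandits.
In \emph{Proc.\ NIPS}, 2015. arXiv:1507.04208.

\bibitem{MFJRF}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina.
Efficient near-optimal algorithm for online shortest paths in directed acyclic
graphs with bandit feedback against adaptive adversaries.
arXiv:2504.00461, 2025.

\bibitem{MS}
A.~Moitra and M.~Saks.
A polynomial time algorithm for lossy population recovery.
In \emph{Proc.\ FOCS}, 2013.

\bibitem{PSW}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu.
Sample complexity of population recovery.
In \emph{Proc.\ COLT}, 2017. arXiv:1702.05574.

\bibitem{SJR}
M.~Simchowitz, K.~Jamieson, and B.~Recht.
Best-of-$K$ bandits.
In \emph{Proc.\ COLT}, 2016. arXiv:1603.02752.

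\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26:362--391, 1983.

\bibitem{SG}
M.~Streeter and D.~Golovin.
An online algorithm for maximizing submodular functions.
In \emph{Proc.\ NIPS}, 2008.

\bibitem{Wit}
H.~S. Witsenhausen.
On sequences of pairs of dependent random variables.
\emph{SIAM Journal on Applied Mathematics}, 28:100--113, 1975.

\end{thebibliography}
\end{document}
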